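# Short Proofs of Stability Theorems for Parametric Extended Trust Region Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of the theorems of Nghi and Tam on the continuity of the global solution map and the optimal value, the lower semicontinuity of the local solution map, and the upper semicontinuity, under Slater's condition, of the stationary solution map of the extended trust region subproblem. The main tool is a comparison of infima over open and closed sets. We also show that two of their statements on lower semicontinuity of the stationary solution map are false. One says that, with $n$ variables and $m$ linear constraints of full rank, this property allows at most $2^m$ stationary solutions. We prove the bound $(2n+1)2^m$ instead, with no rank assumption.

**Key words:** *extended trust region subproblem, semicontinuity, Slater's condition, optimal value function, secular equation*

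**Mathematics Subject Classification:** *90C20, 90C26, 90C31*

## 1 Introduction

The *extended trust region subproblem (ETRS)* with data $\omega=(Q,c,D,\alpha,A,b)$ is

$$\begin{array}{l}\min\ f(x;\omega):=\frac12x^TQx+c^Tx\\ \text{s.t. } x\in\mathbb R^n,\quad x^TDx\le\alpha,\quad Ax+b\le0.\end{array}\qquad(ET(\omega))$$

Here $Q$ and $D$ are symmetric $n\times n$ matrices with $D$ positive definite, $c\in\mathbb R^n$, $\alpha>0$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

Nghi and Tam [8] studied this problem under perturbation of all the data. Their continuity results are Theorem 3.1 (global solutions), Theorem 3.3 (local solutions), Theorem 4.1 (optimal value, which they introduce as a main result) and Theorem 5.1 (stationary solutions). The closest related work is of three kinds:

(i) The general approach to values and global solutions is to prove continuity of the feasible set map and apply Berge's maximum theorem [1, 5]; see [2] for recent extensions. Robinson [10] treated the persistence of local minimizers.

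(ii) Quadratic programs were studied by Phu and Yen [9] under linear constraints, and by Tam and Nghi [13] and Dong [3] under convex quadratic constraints.

(iii) For a ball constraint alone, Lee, Tam and Yen [7] proved that lower semicontinuity of the stationary solution map forces the stationary set to be finite. Wang and Hu [15] recently examined continuous selections in that setting.

We prove the four theorems of [8] at full strength, under their original numbers. No lemma of [8] and no general stability theorem is used. The only optimization theorem we quote is the Karush–Kuhn–Tucker (KKT) theorem for convex programs, and Theorems 3.1 and 4.1 do not need it. The simplifications are these.

- One short lemma on infima gives the semicontinuity of the optimal value and the persistence of both global and local solutions. It replaces four separate limit arguments in [8]. Lower semicontinuity of the feasible set map, which [3], [8] and the approach through Berge's theorem all require, is no longer a preliminary step.
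- Adding a squared distance to the objective shows at once that lower semicontinuity forces a unique global solution. This replaces the separation argument of [3, 8].
- Theorem 5.1 follows from Theorem 4.1 by linearization, so no multipliers have to be bounded.
- Counting the roots of one scalar equation replaces the block determinants, Baire's lemma and case analysis behind [8, Theorem 5.4]. The same count proves necessity in Theorem 3.3, where the argument of [8] has a gap (Remark 3.4).

The ingredients are classical. Lemma 2.1 is a special case of the description of epi-convergence by infima over compact and open sets [12, Proposition 7.29], and its use for local solutions is in the spirit of [10]. Proximal perturbation and linearization are standard devices. Root counting for the secular equation goes back at least to Forsythe and Golub [4] (see also [14]), and the reduction of ETRS to its faces appears in [6]. Our contribution is the shorter route assembled from them, together with two corrections.

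The corrections concern Theorem 5.4 (with Corollary 5.5) and Theorem 5.6(iv) of [8], which are false as stated. We give counterexamples to both, a corrected form of the first, and proofs of the other cases of Theorem 5.6 when a stationary solution exists.

Section 2 contains the tools. Sections 3, 4 and 5 treat the global and local solution maps, the optimal value function and the stationary solution map, in that order.

## 2 Preliminaries

Let $\Omega$ be the set of all admissible data, and fix $\bar\omega=(\bar Q,\bar c,\bar D,\bar\alpha,\bar A,\bar b)\in\Omega$. The feasible set $\mathcal F(\omega)$ of $(ET(\omega))$ is convex and compact. Its points satisfy $\|x\|^2\le\alpha\|D^{-1}\|$, and the constraints are continuous in $(x,\omega)$. This gives:

**(C)** If $\omega^k\to\bar\omega$ and $x^k\in\mathcal F(\omega^k)$, then a subsequence of $\{x^k\}$ converges to a point of $\mathcal F(\bar\omega)$.

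A *Slater point* satisfies all $m+1$ constraints strictly. *Slater's condition* holds at $\omega$ if such a point exists. A Slater point for $\bar\omega$ is also one for every $\omega$ near $\bar\omega$.

We write $G(\omega)$ and $L(\omega)$ for the sets of global and local solutions, and $IL(\omega)$ for the set of isolated points of $L(\omega)$. A local solution is *strict* if it is the only minimizer among the feasible points of some neighborhood. The set $S(\omega)$ of *stationary solutions* consists of those $x\in\mathcal F(\omega)$ for which there are multipliers $\lambda\ge0$ and $\mu\in\mathbb R^m$, $\mu\ge0$, with

$$(Q+\lambda D)x+A^T\mu+c=0,\qquad\lambda(x^TDx-\alpha)=0,\qquad\mu_i(A_ix+b_i)=0\quad(1\le i\le m).\tag{2.1}$$

A multifunction $T$ is *upper semicontinuous (usc)* at $\bar\omega$ if every open set containing $T(\bar\omega)$ contains $T(\omega)$ for all $\omega$ near $\bar\omega$. It is *lower semicontinuous (lsc)* at $\bar\omega$ if $T(\bar\omega)\ne\emptyset$ and every open set meeting $T(\bar\omega)$ meets $T(\omega)$ for all $\omega$ near $\bar\omega$. It is *continuous* if it is both. For functions into $\mathbb R\cup\{+\infty\}$, these terms have their usual meaning.

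The KKT theorem [11, Theorems 28.2 and 28.3] reads as follows. Let $h,g_0,\dots,g_m$ be differentiable convex functions on $\mathbb R^n$, with all $g_i$ negative at some common point. Then a feasible $x$ minimizes $h$ subject to $g_0,\dots,g_m\le0$ if and only if $\nabla h(x)+\sum_i\nu_i\nabla g_i(x)=0$ for some $\nu_i\ge0$ with $\nu_ig_i(x)=0$.

Apply it to the linear function $h(y)=(Qx+c)^Ty$. Under Slater's condition at $\omega$, we get

$$x\in S(\omega)\iff x\in G(\omega_x),\qquad\text{where }\omega_x:=(0,\,Qx+c,\,D,\alpha,A,b).\tag{2.2}$$

At a local solution $x$, the derivative of $f$ toward any feasible point is nonnegative, which means that $x\in G(\omega_x)$. Thus Slater's condition also gives

$$\emptyset\ne G(\omega)\subset L(\omega)\subset S(\omega).\tag{2.3}$$

For $X\subset\mathbb R^n$, put

$$\varphi_X(\omega):=\inf\{f(x;\omega):x\in\mathcal F(\omega)\cap X\},\qquad\inf\emptyset:=+\infty.$$

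If $X$ is closed, this infimum is attained or equals $+\infty$. The *optimal value function* is $\varphi:=\varphi_{\mathbb R^n}$.

**Lemma 2.1.** *Let $C\subset\mathbb R^n$ be closed and $U\subset\mathbb R^n$ be open.*

(a) *$\varphi_C$ is lsc at $\bar\omega$.*

(b) *Under Slater's condition at $\bar\omega$, $\varphi_U$ is usc at $\bar\omega$. Consequently, under this condition, if $\varphi_U<\varphi_C$ at $\bar\omega$, then $\varphi_U<\varphi_C$ near $\bar\omega$.*

*Proof.* (a) Suppose that $\omega^k\to\bar\omega$ and $\varphi_C(\omega^k)\le r\in\mathbb R$. Choose $x^k\in\mathcal F(\omega^k)\cap C$ with $f(x^k;\omega^k)\le r$. By (C), a subsequence converges to some $x\in\mathcal F(\bar\omega)\cap C$. Hence $\varphi_C(\bar\omega)\le f(x;\bar\omega)\le r$.

(b) Suppose that $\varphi_U(\bar\omega)<r$, and choose $x\in\mathcal F(\bar\omega)\cap U$ with $f(x;\bar\omega)<r$. Move $x$ slightly toward a Slater point. Since the constraints are convex, this gives a Slater point $z\in U$ with $f(z;\bar\omega)<r$. For $\omega$ near $\bar\omega$, the same point $z$ is feasible and $f(z;\omega)<r$. Hence $\varphi_U(\omega)<r$. For the last assertion, take $r$ strictly between $\varphi_U(\bar\omega)$ and $\varphi_C(\bar\omega)$ and use (a). □

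**Lemma 2.2.** *If Slater's condition fails at $\bar\omega$, then adding any $t>0$ to every entry of $\bar b$ makes the feasible set empty. In particular, Slater's condition holds whenever $G$, $L$ or $S$ is lsc at $\bar\omega$, even with respect to $b$ alone.*

*Proof.* A point $x$ feasible for the modified data would satisfy $x^T\bar Dx\le\bar\alpha$ and $\bar Ax+\bar b<0$. Then $\theta x$ would be a Slater point for $\bar\omega$ when $\theta<1$ is close to $1$. The second assertion follows because an lsc multifunction has nonempty values near the reference point. □

## 3 Continuity of the Global and Local Solution Maps

We begin with global solutions.

**Theorem 3.1.**

(i) *Under Slater's condition at $\bar\omega$, the map $G$ is usc at $\bar\omega$.*

(ii) *$G$ is lsc at $\bar\omega$ exactly when Slater's condition holds at $\bar\omega$ and $G(\bar\omega)$ is a single point.*

(iii) *The same two conditions characterize the continuity of $G$ at $\bar\omega$.*

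*Proof.* (i) Let $V\supset G(\bar\omega)$ be open, and put $C=\mathbb R^n\setminus V$. The closed set $C$ contains no global solution, so $\varphi(\bar\omega)<\varphi_C(\bar\omega)$. By Lemma 2.1, $\varphi(\omega)<\varphi_C(\omega)$ for $\omega$ near $\bar\omega$. This says that

$$\emptyset\ne G(\omega)\subset V.\tag{3.1}$$

(ii) An open set meeting a singleton contains it, so (3.1) proves sufficiency. Conversely, let $G$ be lsc at $\bar\omega$. Lemma 2.2 gives Slater's condition. Take $y\in G(\bar\omega)$ and replace $(\bar Q,\bar c)$ by $(\bar Q+tI,\bar c-ty)$. Up to a constant, this adds $\frac t2\|x-y\|^2$ to the objective, so the global solution set becomes $\{y\}$ for every $t>0$. By lower semicontinuity, the open set $\mathbb R^n\setminus\{y\}$ cannot meet $G(\bar\omega)$.

(iii) Combine (i) and (ii). □

For local solutions we need a counting lemma, which will serve again in Section 5. Put

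$$N:=(2n+1)2^m.$$

**Lemma 3.2.** *Fix all the data except $c$, and write $S(c)$ for the stationary set.*

(a) *$|S(c)|\le N$ for every $c$ outside a finite union of hyperplanes.*

(b) *If $T(c)\subset S(c)$ for all $c$ and $T$ is lsc at $\bar c$, then $|T(\bar c)|\le N$.*

*Proof.* (a) For each of the $2^m$ sets $J\subset\{1,\dots,m\}$, we bound by $2n+1$ the number of stationary solutions whose set of active linear constraints is $J$. These solutions lie in $M=\{x:A_ix+b_i=0\text{ for }i\in J\}$, so we may assume that $M$ is nonempty and has dimension $k\ge1$.

Let $p$ minimize $x^TDx$ on $M$. By the spectral theorem for the inner product defined by $D$, the subspace $M-p$ has a basis, forming the columns of a matrix $P$, such that

$$P^TDP=I,\qquad P^TQP=\operatorname{diag}(q_1,\dots,q_k).$$

We also have $P^TDp=0$, and $A_iP=0$ for $i\in J$. Put $d=P^T(Qp+c)$ and exclude the $k$ hyperplanes $\{c:d_j=0\}$.

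Let $x=p+Py$ be one of the solutions being counted, with multipliers $(\lambda,\mu)$. Since $\mu_i=0$ for $i\notin J$, multiplying the first equation of (2.1) by $P^T$ gives

$$(q_j+\lambda)y_j=-d_j\ne0\qquad(1\le j\le k).$$

So $\lambda$ determines $x$. Moreover, either $\lambda=0$ or $x^TDx=\alpha$, and the latter means

$$\sum_{j=1}^k\frac{d_j^2}{(q_j+\lambda)^2}=\alpha-p^TDp.$$

The left side is not constant in $\lambda$, since it is positive and tends to $0$ at infinity. Clearing denominators therefore gives a nontrivial polynomial equation of degree at most $2k$. In all, $\lambda$ has at most $2k+1\le2n+1$ possible values.

(b) If $T(\bar c)$ had $N+1$ distinct points, choose disjoint open neighborhoods of them. For every $c$ near $\bar c$, the set $T(c)$ would meet all these neighborhoods, contradicting (a). □

The equivalence of (a) and (c) below is [8, Theorem 3.3].

**Theorem 3.3.** *The following statements are equivalent:*

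(a) *$L$ is lsc at $\bar\omega$;*

(b) *Slater's condition holds at $\bar\omega$ and $|L(\bar\omega)|\le N$;*

(c) *Slater's condition holds at $\bar\omega$ and $L(\bar\omega)=IL(\bar\omega)$;*

(d) *Slater's condition holds at $\bar\omega$ and every local solution of $(ET(\bar\omega))$ is strict.*

*Proof.* (a)⇒(b). Lemma 2.2 gives Slater's condition, which does not involve $c$. By (2.3), Lemma 3.2(b) applies to $T=L$.

(b)⇒(c). Every point of a finite set is isolated.

(c)⇒(d). A local solution $x$ minimizes $f(\cdot;\bar\omega)$ on $\mathcal F(\bar\omega)\cap U$ for some open $U\ni x$ containing no other local solution. Any other minimizer on this set would be a local solution. Hence $x$ is strict.

(d)⇒(a). By (2.3), $L(\bar\omega)\ne\emptyset$. Let $V$ be open and $x\in L(\bar\omega)\cap V$. Choose an open ball $U$ centered at $x$, with boundary $C$, such that $\overline U\subset V$ and $x$ is the only minimizer on $\mathcal F(\bar\omega)\cap\overline U$. Then $\varphi_U<\varphi_C$ at $\bar\omega$, and hence at all nearby $\omega$ by Lemma 2.1. For such $\omega$, the compact set $\mathcal F(\omega)\cap\overline U$ is nonempty, and a minimizer of $f(\cdot;\omega)$ on it cannot lie on $C$. This minimizer lies in $U$, so it belongs to $L(\omega)\cap V$. □

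**Remark 3.4.** The proof of (a)⇒(c) in [8] argues that, after a perturbation, all feasible points near one local solution are worse than a fixed competitor. This prevents them from being global solutions, but not from being local ones. Lemma 3.2 avoids that step.

## 4 Continuity of the Optimal Value Function

The whole space is both open and closed, so Lemmas 2.1 and 2.2 settle the behavior of $\varphi$.

**Theorem 4.1.**

(i) *$\varphi$ is always lsc at $\bar\omega$.*

(ii) *Under Slater's condition at $\bar\omega$, $\varphi$ is usc at $\bar\omega$.*

(iii) *Under the same condition, $\varphi$ is continuous at $\bar\omega$.*

(iv) *When $\mathcal F(\bar\omega)\ne\emptyset$, continuity of $\varphi$ at $\bar\omega$ implies Slater's condition at $\bar\omega$.*

(v) *When $\mathcal F(\bar\omega)=\emptyset$, $\varphi$ is continuous at $\bar\omega$.*

*Proof.* Lemma 2.1 with $C=U=\mathbb R^n$ gives (i)–(iii). If Slater's condition fails, Lemma 2.2 shows that $\varphi=+\infty$ at points arbitrarily near $\bar\omega$. So $\varphi$ cannot be both finite and continuous at $\bar\omega$, which proves (iv). In (v) we have $\varphi(\bar\omega)=+\infty$, so upper semicontinuity is automatic, and (i) applies. □

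## 5 Continuity of the Stationary Solution Map

By (2.2), upper semicontinuity of $S$ reduces to continuity of the optimal value.

**Theorem 5.1.** *Under Slater's condition at $\bar\omega$, the map $S$ is usc at $\bar\omega$.*

*Proof.* Otherwise there are an open set $V\supset S(\bar\omega)$, data $\omega^k\to\bar\omega$ and points $x^k\in S(\omega^k)\setminus V$. By (C), we may assume that $x^k\to x\in\mathcal F(\bar\omega)\setminus V$. The linearized data $\eta^k:=(\omega^k)_{x^k}$ converge to $\eta:=\bar\omega_x$, which has the same constraints as $\bar\omega$. For large $k$, (2.2) gives $f(x^k;\eta^k)=\varphi(\eta^k)$. By Theorem 4.1(iii), $f(x;\eta)=\varphi(\eta)$. Now (2.2) yields $x\in S(\bar\omega)\subset V$, a contradiction. □

We turn to lower semicontinuity. Theorem 5.4 and Corollary 5.5 of [8] assert that it implies $|S(\bar\omega)|\le2^m$ when $\bar A$ has full rank. This fails already in one variable.

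**Example 5.2.** Let $n=m=1$ and $\bar\omega=(-1,0,1,1,1,-\frac12)$. The problem is

$$\min\{-\tfrac12x^2:\ x^2\le1,\ x\le\tfrac12\}.$$

For $\omega$ near $\bar\omega$, the feasible set is $[-\sqrt{\alpha/D},\,-b/A]$. The derivative $Qx+c$ is positive at its left end and negative at its right end. By (2.2),

$$S(\omega)=\{-\sqrt{\alpha/D},\ -c/Q,\ -b/A\}.$$

These three points depend continuously on $\omega$, so $S$ is lsc at $\bar\omega$. The matrix $\bar A=1$ has full rank, yet $S(\bar\omega)=\{-1,0,\frac12\}$ has more than $2^m=2$ points.

The proof in [8] concludes that the active linear constraints determine the stationary solution, but the solution also depends on $\lambda$. Lemma 3.2 accounts for this dependence.

**Theorem 5.3.** *Let $\bar A$ have any rank. If $(c,b)\mapsto S(\bar Q,c,\bar D,\bar\alpha,\bar A,b)$ is lsc at $(\bar c,\bar b)$, and in particular if $S$ is lsc at $\bar\omega$, then Slater's condition holds at $\bar\omega$ and*

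$$1\le|S(\bar\omega)|\le(2n+1)2^m.$$

*Proof.* Nonemptiness is part of lower semicontinuity. Lemma 2.2 gives Slater's condition, and Lemma 3.2(b) with $T=S$ gives the upper bound. □

The next example shows that this bound is attained for $m=0$, and is asymptotically sharp as $n\to\infty$ for each fixed $m$.

**Example 5.4.** Let $0\le m\le n$ and $a_1>\dots>a_n>0$, and let $\bar\omega$ describe the problem

$$\min\Big\{-\tfrac12\sum_{i=1}^na_ix_i^2:\ \|x\|^2\le m+2,\ \ x_i\le1\ (1\le i\le m)\Big\}.$$

Let $x$ be stationary. Put $J=\{i\le m:x_i=1\}$ and $u_J=\sum_{i\in J}e_i$, where $e_1,\dots,e_n$ is the standard basis. By (2.1), $\mu_i=a_i-\lambda$ for $i\in J$, and $(\lambda-a_i)x_i=0$ for $i\notin J$. Hence either

$$x=u_J,\quad\lambda=0,\qquad\text{or}\qquad x=u_J\pm\sqrt{m+2-|J|}\,e_k,\quad\lambda=a_k\quad\text{for some }k\notin J.$$

In both cases the active constraints have positive multipliers and linearly independent gradients. The orthogonal complement of these gradients is spanned by the $e_i$ with $x_i=0$, and the diagonal matrix $\bar Q+\lambda I$ is nonsingular on it.

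Consider the system formed by the first equation of (2.1) and the active constraints written as equalities. By the preceding observations, its Jacobian with respect to $x$ and the active multipliers is nonsingular. The implicit function theorem gives a solution depending continuously on $\omega$ near $\bar\omega$. This solution is stationary, because the active multipliers stay positive and the other constraints stay strict. Thus $S$ is lsc at $\bar\omega$.

For every $J\subset\{1,\dots,m\}$, the point $u_J$ and the displayed points with $k>m$ do satisfy the stationarity conditions. Therefore $|S(\bar\omega)|\ge(2(n-m)+1)2^m$.

The valid sufficient conditions of [8, Theorem 5.6] all reduce to uniqueness of the stationary solution.

**Theorem 5.5.** *Each of the following conditions makes $S$ lsc at $\bar\omega$:*

(i) *Slater's condition holds at $\bar\omega$, and $\bar Q+\lambda\bar D$ is positive definite whenever $(\lambda,\mu)$ are multipliers of a point of $S(\bar\omega)$;*

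(ii) *Slater's condition holds at $\bar\omega$ and $|S(\bar\omega)|=1$;*

(iii) *$\varphi$ is continuous at $\bar\omega$ and $|S(\bar\omega)|=1$;*

(iv) *$S(\bar\omega)$ is nonempty and no constraint is active at any of its points.*

*Proof.* Under (ii), let $V$ be an open set containing the stationary solution. By (2.3) and Theorem 5.1, $\emptyset\ne S(\omega)\subset V$ for $\omega$ near $\bar\omega$. So $S$ is lsc at $\bar\omega$. We show that each of the other conditions implies (ii).

Under (i), $S(\bar\omega)\ne\emptyset$ by (2.3). Let $x\in S(\bar\omega)$ have multipliers $(\lambda,\mu)$. The function

$$\ell(y)=f(y;\bar\omega)+\tfrac\lambda2(y^T\bar Dy-\bar\alpha)+\mu^T(\bar Ay+\bar b)$$

is strictly convex and $\nabla\ell(x)=0$. So $f(y;\bar\omega)\ge\ell(y)>\ell(x)=f(x;\bar\omega)$ for every feasible $y\ne x$. Thus each stationary solution is the unique global solution.

Under (iii), Slater's condition follows from Theorem 4.1(iv).

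Under (iv), every stationary solution is a Slater point at which $\bar Qx+\bar c=0$. If there were two, this equation would hold on the line through them. An endpoint of the feasible segment of that line would then be a stationary solution with an active constraint, a contradiction. □

Condition (iv) covers conditions (v) and (vi) of [8, Theorem 5.6], without their finiteness and nonsingularity assumptions. In their condition (v), nonemptiness of $S(\bar\omega)$ must be understood, since lower semicontinuity requires it. Their remaining condition, that $G$ be lsc, is not sufficient.

**Example 5.6.** Let $n=m=1$ and $\bar\omega=(-1,1,1,1,1,-2)$, so that $-\frac12x^2+x$ is minimized over $[-1,1]$. Slater's condition holds and $G(\bar\omega)=\{-1\}$, so $G$ is lsc at $\bar\omega$ by Theorem 3.1. Here $S(\bar\omega)=\{-1,1\}$. If $\bar c=1$ is replaced by $1+t$ with $t>0$, the derivative of the objective is positive on $[-1,1]$, and the stationary set becomes $\{-1\}$. Hence $S$ is not lsc at $\bar\omega$.

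## 6 Conclusions

Theorems 3.1, 3.3, 4.1 and 5.1 of [8] rest on three elementary facts: infima over closed and open sets are semicontinuous, the latter under Slater's condition (Lemma 2.1); feasibility is unstable without Slater's condition (Lemma 2.2); and for generic $c$ there are at most $(2n+1)2^m$ stationary solutions (Lemma 3.2). The last two also give Theorem 5.3, which replaces the false bound $2^m$. The new bound is exact for $m=0$ and asymptotically sharp for fixed $m$. We have not determined the best bound for every pair $(n,m)$.
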